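\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the critical friction coefficient in the implicit programming
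approach to three-dimensional contact problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit programming approach to shape optimization with Coulomb friction
rests on two assumptions: the discrete contact problem has a unique solution,
and the adjoint matrices built from its SC (subspace containing) derivative are
nonsingular. We show that in three dimensions the second assumption, required
for all loads, implies the first. It holds exactly below a critical friction
coefficient, and above this coefficient both assumptions fail for suitable
loads. At an individual solution, the Aubin property turns out to be equivalent
to strong regularity. The main result states that the critical coefficient is of
exact order $\sqrt h$ in the mesh size $h$. This holds for every design, every
quasi-uniform family of meshes and every continuous, positive definite
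elasticity tensor, isotropic or not. The classical sufficient condition for
uniqueness is therefore of optimal order.
\end{abstract}

\section{Introduction}

In the implicit programming (ImP) approach to a problem with equilibrium
constraints, one eliminates the state and minimizes the resulting nonsmooth
function of the control. Gfrerer, Ko\v{c}vara and Outrata \cite{GKO} developed
this approach for generalized equations (GEs) $0\in f(x,y)+Q(x,y)$. Their oracle
selects a subspace $\rge(Z^*,X^*,Y^*)$ from the adjoint SC derivative of $Q$ and
obtains a pseudosubgradient from a linear system with the \emph{adjoint matrix}
$\nabla_yf(x,y)^TZ^*+Y^*$. We shall be concerned with the following of their
assumptions, whose labels we retain.
\begin{itemize}
\item[(A1)] The solution $y$ is unique and depends continuously on $x$.
\item[(A1')] The solution of $u\in f(x,y)+Q(x,y)$ is unique and locally
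Lipschitz in $(u,x)$ for small $u$.
\item[(A4)] All adjoint matrices at the solution are nonsingular.
\end{itemize}
In general, (A4) says little about uniqueness. Section 4 of \cite{GKO} contains
a GE which satisfies (A4) at a point where three solution branches meet.

The largest application in \cite{GKO} is the shape optimization of a
three-dimensional elastic body in contact with a rigid foundation. Its state is
governed by the GE
\begin{equation}\label{EqDesign}
0\in A(x)y-l(x)+Q(x,y),
\end{equation}
where $A(x)$ is a stiffness matrix, $l(x)$ is a load vector, and $Q$ describes
unilateral contact with Coulomb friction of coefficient $\F>0$. Here (A1) and
(A4) are secured by taking $\F$ sufficiently small, cf.\ \cite{BHKKO}, while the
computations pass through six successively finer meshes. This leads to our
question. \emph{For which $\F$ are the adjoint matrices nonsingular whatever the
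load, and what happens to this range when the mesh is refined?}

Earlier work concentrates on uniqueness. It goes back to Haslinger \cite{Has83}
that the finite element solution is unique for $\F\le c\sqrt h$. This bound comes
from an inverse inequality, and one might suspect it to be an artifact of the
proof. Indeed, for a regularized model Hild \cite{Hild02} obtained a bound which
decays only logarithmically in $h$, and Renard \cite{Ren06} proved uniqueness in
the continuous problem for small $\F$ under a hypothesis on the slip. In the
other direction, multiple solutions were found for small structures by Klarbring
\cite{Kla90} and, by means of eigenvalue problems, for finite element models in
\cite{HHIS03}; see also the discussion in \cite{BI25}. For a fixed stiffness
matrix, uniqueness criteria were given by Alart \cite{Ala93}, and sharp
load-independent bounds by Andersson, Pinto da Costa and Agwa \cite{APA16}. The
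existence of a sharp threshold for uniqueness is thus not new. To our knowledge,
however, neither its relation to (A4) nor its order in $h$ has been established.

We prove the following.
\begin{enumerate}
\item At a given solution, the Aubin property with respect to the load is
equivalent to strong regularity. Both hold if and only if the determinants of
the suitably normalized adjoint matrices have a common nonzero sign
(Theorem \ref{ThLocal}).
\item Condition (A4) holds for all loads if and only if the solution is a
single-valued Lipschitz function of the load, and this happens if and only if
$\F$ lies below a number $\F^*(A)$. For $\F>\F^*(A)$, both uniqueness and (A4)
fail for suitable loads (Theorem \ref{ThGlobal}). In the plane model, (A4) does
not have this strength.
\item The stiffness matrices $A_h$ satisfy
\[c\sqrt h\le\F^*(A_h)\le C\sqrt h\]
for small $h$ (Theorem \ref{ThRate}). No choice of the design, of the material
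or of the quasi-uniform mesh avoids this decay.
\end{enumerate}

Section 2 collects the necessary facts about generalized derivatives and the
friction law. Section 3 deals with a fixed stiffness matrix. Mesh refinement is
the subject of Section 4, at the end of which we return to the shape
optimization problem of \cite{GKO}.

Our notation follows \cite{GKO}. We write $\norm{\cdot}$ for the Euclidean norm,
$e_3=(0,0,1)^T$, $a\otimes b=ab^T$ and
$\rge(B,B')=\{(B\eta,B'\eta)\mid\eta\in\R^m\}$. For $v\in\R^3$ we put
$v_{12}=(v_1,v_2)$. We identify $\R^2$ with the plane of \emph{horizontal}
vectors $\R^2\times\{0\}$, in which $e^\perp$ denotes the vector $e$ rotated by a
right angle. Finally, $\one_D$ is the characteristic function of a set $D$, and
$\wto$ stands for weak convergence.

\section{Preliminaries}

\subsection{Generalized derivatives}

Let $G:\R^m\to\R^m$ be locally Lipschitz. The B-Jacobian $\onabla G(\bar\zeta)$
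consists of the limits of Jacobians at points of differentiability tending to
$\bar\zeta$. The strict derivative $D_*G(\bar\zeta)(\eta)$ consists of the limits
of $(G(\zeta_k+t_k\eta)-G(\zeta_k))/t_k$ with $\zeta_k\to\bar\zeta$ and
$t_k\downarrow0$. By the mean value theorem,
\begin{equation}\label{EqMVT}
D_*G(\bar\zeta)(\eta)\subset\big(\co\onabla G(\bar\zeta)\big)\eta .
\end{equation}

A multifunction $S$ has the \emph{Aubin property} at $(\bar l,\bar y)\in\gph S$
if there is some $c$ such that ${\rm dist}(y,S(l'))\le c\norm{l-l'}$ for all
$(l,y)\in\gph S$ near $(\bar l,\bar y)$ and all $l'$ near $\bar l$. We speak of
\emph{strong regularity} if $S$ has a single-valued Lipschitz localization around
$(\bar l,\bar y)$.

\begin{theorem}[Kummer \cite{Kum91}]\label{ThKummer}
The inverse $G^{-1}$ has a single-valued Lipschitz localization around
$(G(\bar\zeta),\bar\zeta)$ if and only if $0\in D_*G(\bar\zeta)(\eta)$ implies
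$\eta=0$.
\end{theorem}

The SC derivative $\Sp Q(y,z)$ of $Q:\R^m\rightrightarrows\R^m$ is the set of
limits of those tangent cones to $\gph Q$, at points tending to $(y,z)$, which
are $m$-dimensional subspaces. The adjoint SC derivative $\Sp^*Q(y,z)$ consists
of the subspaces $\{(-v^*,u^*)\mid(u^*,v^*)\in L^\perp\}$ with $L\in\Sp Q(y,z)$.
If the resolvent $J=(I+Q)^{-1}$ is single-valued and Lipschitz on $\R^m$, then
\cite[Lemma 2.8]{GO} yields
\begin{equation}\label{EqSC}
\Sp^*Q(y,z)=\{\rge(B^T,I-B^T)\mid B\in\onabla J(y+z)\}.
\end{equation}

\subsection{The discrete contact problem}

As in \cite{GKO,GMOV}, a vector $y\in\R^m$ is partitioned as
$y=(y^1,\dots,y^p,y^R)$, where $y^i\in\R^3$ belongs to the $i$-th contact node.
We put
\[
\tilde Q(v)=\{z\in\R^3\mid z_3\in N_{\R_+}(v_3),\
z_{12}\in-\F z_3\,\partial\norm{v_{12}}\},\qquad
Q(y)=\prod_{i=1}^p\tilde Q(y^i)\times\{0\}.
\]
The multifunction in \eqref{EqDesign} is $Q(y+g(x))$, where the vector of initial
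gaps $g(x)$ is linear in $x$. For a fixed design, a shift of the state and of the
load thus leads to the GE
\begin{equation}\label{EqGE}
l\in Ay+Q(y),
\end{equation}
with the same adjoint matrices; see \cite[Section 3.4]{GKO}. We denote its
solution set by $S(l)$.

The resolvent of $\tilde Q$ is the positively homogeneous Lipschitz mapping
\[
\tilde J(\zeta)=\Big(\big(\norm{\zeta_{12}}-\F(-\zeta_3)^+\big)^+
\frac{\zeta_{12}}{\norm{\zeta_{12}}},\ \zeta_3^+\Big),
\]
where $t^+=\max\{t,0\}$ and the first entry is zero if $\zeta_{12}=0$; cf.\
\cite{GMOV}. It is smooth in the open regions of separation ($\zeta_3>0$),
sticking ($\norm{\zeta_{12}}<-\F\zeta_3$) and sliding
($0<-\F\zeta_3<\norm{\zeta_{12}}$). Its Jacobians there are $I$, $0$ and
\[
B(e,\theta)=e(e+\F e_3)^T+\theta\,e^\perp(e^\perp)^T,\qquad
e=\frac{\zeta_{12}}{\norm{\zeta_{12}}},\quad
\theta=1+\frac{\F\zeta_3}{\norm{\zeta_{12}}}\in(0,1),
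\]
respectively. The rest of $\R^3$ consists of the origin and two smooth
\emph{interfaces}, a punctured plane and a punctured cone. At these points
$\tilde J$ is not differentiable. Its B-Jacobian is $\{I,B(e,1)\}$ on the plane
and $\{0,B(e,0)\}$ on the cone, whereas
\begin{equation}\label{EqApex}
\onabla\tilde J(0)=\{0,I\}\cup\{B(e,\theta)\mid e\in\mathbb S^1,\ \theta\in[0,1]\}.
\end{equation}

The resolvent $J$ of $Q$ acts as $\tilde J$ on each $\zeta^i$ and as the identity
on $\zeta^R$. Hence $\onabla J(\zeta)$ consists of all matrices
${\rm diag}(B^1,\dots,B^p,I)$ with $B^i\in\onabla\tilde J(\zeta^i)$. We call
$\zeta$ \emph{nondegenerate} if every $\zeta^i$ lies in one of the three open
regions. Put
\[
H(\zeta)=\zeta+(A-I)J(\zeta),\qquad \Delta(B)=\det\big(I+(A-I)B\big).
\]
The formulas $\zeta=y+l-Ay$ and $y=J(\zeta)$ define a bi-Lipschitz bijection
between $\gph S$ and $\gph H^{-1}$ which preserves $l$. The Aubin property and
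strong regularity can therefore be checked for $H^{-1}$. By \eqref{EqSC}, the
adjoint matrices can be taken in the form $A^TB^T+I-B^T$, with determinant
$\Delta(B)$. Thus
\begin{equation}\label{EqA4}
\text{(A4) holds at $(l,y)\in\gph S$}\iff
\Delta(B)\ne0\ \text{ for all }B\in\onabla J(y+l-Ay).
\end{equation}

\section{On the nonsingularity of the adjoint matrices}

\subsection{Secants of the friction law}

Let $\K_\F$ be the closed cone of all pairs $(w,r)\in\R^3\times\R^3$ which
satisfy at least one of the conditions
\begin{align}
&w_3=0\quad\text{and}\quad\skalp{r_{12},w_{12}}\le\F|r_3|\,\norm{w_{12}},\label{EqK1}\\
&w_3r_3\le0\quad\text{and}\quad\norm{r_{12}}\le\F|r_3|.\label{EqK2}
\end{align}
In both cases
\begin{equation}\label{EqWork}
\skalp{r,w}\le\F|r_3|\,\norm{w}.
\end{equation}

We call a convex set of matrices a \emph{rank-one set} if any two of its elements
differ by a matrix of rank at most one. As a function of a single block $B^i$,
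the determinant $\Delta(B)$ is affine on every rank-one set.

\begin{lemma}\label{LemSecant}
\begin{enumerate}
\item[(i)] If $z\in\tilde Q(v)$ and $z'\in\tilde Q(v')$, then
$(v-v',z'-z)\in\K_\F$.
\item[(ii)] If $(w,r)\in\K_\F$, then $w=B(w-r)$ for some $B$ in a rank-one set
which is the convex hull of three elements of $\onabla\tilde J(0)$.
\item[(iii)] If $w\in D_*\tilde J(\zeta)(\eta)$, then $w=B\eta$ for some $B$ in a
rank-one set which is the convex hull of at most three elements of
$\onabla\tilde J(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $v_3=v_3'=0$, we add the two subgradient inequalities and obtain
\[
\skalp{z_{12}-z'_{12},v_{12}-v'_{12}}\ge
\F(|z_3|-|z'_3|)(\norm{v_{12}}-\norm{v'_{12}}),
\]
which gives \eqref{EqK1}. Otherwise one of $z,z'$ vanishes, and \eqref{EqK2}
follows from the friction bound for the other one and the monotonicity of
$N_{\R_+}$.

(ii) Put $\eta=w-r$ and assume first \eqref{EqK1}. If $w=0$, take $B=0$. If not,
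let $e=w/\norm w$ and $s=-\sign r_3$. Then
\[
\skalp{e+s\F e_3,\eta}=\norm w-\skalp{r,e}+\F|r_3|\ge\norm w .
\]
Hence $w=B\eta$ with $B=t\,e(e+s\F e_3)^T$ for some $t\in(0,1]$. This matrix
belongs to $\co\{0,B(e,0),B(-e,0)\}$, all of whose elements have their range in
$\R e$.

Under \eqref{EqK2} we can write $w_3=t\eta_3$, $r_3=-(1-t)\eta_3$ and
$r_{12}=-s\F r_3e$ with $t\in[0,1]$, $|s|\le1$ and $e\in\mathbb S^1$. Then
$w=B\eta$ for $B=I-(1-t)(e_3-s\F e)e_3^T$. This matrix belongs to
$\co\{I,B(e,1),B(-e,1)\}$, whose elements differ only in the third column.

(iii) For $\zeta\ne0$, the set $\co\onabla\tilde J(\zeta)$ is a point or a
rank-one segment, and \eqref{EqMVT} applies. For $\zeta=0$, statement (i) and the
closedness of $\K_\F$ give $(w,w-\eta)\in\K_\F$, and (ii) applies.
\end{proof}

\subsection{A local criterion}

The next theorem is a counterpart of the results of Robinson \cite{Rob92} and of
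Dontchev and Rockafellar \cite{DR96} on variational inequalities over polyhedra.
The friction law is neither monotone nor polyhedral, and Lemma \ref{LemSecant}
compensates for this. The implication (i)$\Rightarrow$(ii) is of a known type,
cf.\ \cite{Fus13}, and we include a short proof.

\begin{theorem}\label{ThLocal}
Let $A\in\R^{m\times m}$ be arbitrary, $\bar y\in S(\bar l)$ and
$\bar\zeta=\bar y+\bar l-A\bar y$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $S$ has the Aubin property at $(\bar l,\bar y)$.
\item[(ii)] The numbers $\Delta(B)$, $B\in\onabla J(\bar\zeta)$, are all positive
or all negative.
\item[(iii)] $S$ has a single-valued Lipschitz localization around
$(\bar l,\bar y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). For all $\zeta$ in an open ball $\mathcal U$ around
$\bar\zeta$, the mapping $H^{-1}$ has the Aubin property at $(H(\zeta),\zeta)$
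with a common constant. Thus the directional derivatives of $H$ are surjective in
$\mathcal U$, and its Jacobians have uniformly bounded inverses. Their limits are
then nonsingular, and it remains to show that $\det\nabla H$ has the same sign at
all nondegenerate points of $\mathcal U$.

Consider a point of $\mathcal U$ at which one node lies on an interface and all
others lie in the open regions. Near this point, $H$ consists of two smooth
pieces whose Jacobians agree on the tangent hyperplane of the interface. If their
determinants had opposite signs, the directional derivative would map both
half-spaces onto the same half-space, contradicting surjectivity. The remaining
degenerate points form a closed finite union of submanifolds of codimension at
least two. This set does not disconnect $\mathcal U$, and (ii) follows.

(ii)$\Rightarrow$(iii). Let $0\in D_*H(\bar\zeta)(\eta)$. Passing to a
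subsequence of the difference quotients, we find $w$ with $\eta+(A-I)w=0$,
$w^i\in D_*\tilde J(\bar\zeta^i)(\eta^i)$ and $w^R=\eta^R$. Lemma
\ref{LemSecant}(iii) provides a block diagonal $B$ with $w=B\eta$. Expanding one
block after another, we see that $\Delta(B)$ is a convex combination of values of
$\Delta$ on $\onabla J(\bar\zeta)$. Hence $\Delta(B)\neq0$, so $\eta=0$, and
Theorem \ref{ThKummer} applies.

The implication (iii)$\Rightarrow$(i) is trivial.
\end{proof}

\subsection{The critical friction coefficient}

From now on, $A$ is symmetric and positive definite. The following number is a
bound of the kind studied in \cite{APA16}.

\begin{definition}
A vector $w\in\R^m\setminus\{0\}$ is an \emph{$\F$-critical mode} of $A$ if
$(Aw)^R=0$ and $(w^i,(Aw)^i)\in\K_\F$ for $i=1,\dots,p$. The \emph{critical
friction coefficient} $\F^*(A)$ is the infimum of all $\F\ge0$ for which such a
mode exists.
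\end{definition}

A finite infimum is attained, by compactness of the unit sphere, and it is
positive by \eqref{EqWork}. Since $\K_\F$ increases with $\F$, critical modes
exist exactly for $\F\ge\F^*(A)$.

\begin{theorem}\label{ThGlobal}
For $\F>0$ the following statements are equivalent.
\begin{enumerate}
\item[(a)] {\rm(A4)} holds at every point of $\gph S$.
\item[(b)] {\rm(A4)} holds at the single point $(l,y)=(0,0)$.
\item[(c)] $\F<\F^*(A)$.
\item[(d)] $S$ is single-valued and Lipschitz on $\R^m$.
\end{enumerate}
If $\F>\F^*(A)$, then there is a load with a solution at which $\Sp^*Q$ is a
singleton and the adjoint matrix is singular. Moreover, there is a nonempty open
set of loads with at least three solutions.
\end{theorem}

\begin{proof}
We begin with an averaging argument. Let $B\in\onabla J(0)$ have $k$ blocks of
the form $B(e^i,\theta_i)$, the other blocks being $0$ or $I$. Consider the $2^k$
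matrices obtained by replacing some of the $e^i$ by $-e^i$. Since
$B(e,\theta)-B(-e,\theta)=2\F ee_3^T$ has rank one, the arithmetic mean of
$\Delta$ over these matrices equals $\Delta(B_0)$, where $B_0$ has the blocks
$ee^T+\theta e^\perp(e^\perp)^T$ in place of $B(e,\theta)$. The matrix $B_0$ is
symmetric with eigenvalues in $[0,1]$, and therefore
\begin{equation}\label{EqMean}
\Delta(B_0)=\det\big(I-B_0+B_0^{1/2}AB_0^{1/2}\big)>0 .
\end{equation}

The implication (a)$\Rightarrow$(b) is trivial, and (d)$\Rightarrow$(a) follows
from Theorem \ref{ThLocal} and \eqref{EqA4}.

(b)$\Rightarrow$(c). Fix which blocks are equal to $0$ and which to $I$. By
\eqref{EqApex}, the corresponding elements of $\onabla J(0)$ are parameterized by
the connected set $(\mathbb S^1\times[0,1])^k$. On this set $\Delta$ has no zero,
and by \eqref{EqMean} it takes a positive value. Hence $\Delta>0$ on the whole of
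$\onabla J(0)$.

Suppose that $w$ is an $\F$-critical mode and put $\eta=w-Aw$. Lemma
\ref{LemSecant}(ii) yields a block diagonal $B$ with $w=B\eta$ such that
$\Delta(B)$ is a convex combination of values of $\Delta$ on $\onabla J(0)$. Thus
$\Delta(B)>0$. But $(I+(A-I)B)\eta=\eta+Aw-w=0$, so that $\eta=0$ and $w=0$, a
contradiction.

(c)$\Rightarrow$(d). On the closed cone of all $(w,r)$ with
$(w^i,r^i)\in\K_\F$ for every $i$ and $r^R=0$, the vector $Aw-r$ vanishes only at
the origin. Hence $\norm{Aw-r}\ge c\norm{w-r}$ on this cone for some $c>0$. By
Lemma \ref{LemSecant}(i), this gives
$\norm{H(\zeta)-H(\zeta')}\ge c\norm{\zeta-\zeta'}$ for all $\zeta,\zeta'$. The
range of $H$ is therefore closed, and it is open by invariance of domain. So
$H^{-1}$, and with it $S=J\circ H^{-1}$, is single-valued and Lipschitz on
$\R^m$.

Now let $\F>\F^*:=\F^*(A)$. The equivalence of (b) and (c), applied with the
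coefficient $\F^*$, yields a matrix $B_*$ with $\Delta(B_*)=0$ whose blocks are
of the form \eqref{EqApex} with $\F^*$ in place of $\F$. Each sliding block of
$B_*$ is a convex combination, with positive weights, of two matrices
$B(\pm e,\theta)$ belonging to the coefficient $\F$. A combination with positive
weights of the corresponding $2^k$ values of $\Delta$ thus vanishes, while their
arithmetic mean is positive by \eqref{EqMean}. Consequently both signs occur.

By continuity, both signs also occur on the connected parameter set
$(\mathbb S^1\times(0,1))^k$, and so does the value zero. All matrices with such
parameters are Jacobians of $J$ at nondegenerate points. In view of \eqref{EqSC},
this proves the assertion on the adjoint matrix.

We have also found a nondegenerate point with $\det\nabla H<0$. Since
$\skalp{z,y}\ge0$ on $\gph Q$, the positively homogeneous mapping $H$ vanishes
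only at zero. The same is true when $A$ is replaced by $(1-t)A+tI$, $t\in[0,1]$.
Hence $H$ is proper and has Brouwer degree one. The points which are degenerate
or have a singular Jacobian form a closed set. Its image is closed, and it has
measure zero by the Lipschitz property and Sard's theorem. There is thus a
nonempty open set of loads outside this image which have a preimage with
$\det\nabla H<0$. The signs of the determinants over all preimages add up to one,
so there are at least three preimages.
\end{proof}

\begin{example}
The proof uses that the slip direction can be turned continuously from $e$ to
$-e$. This is impossible in the plane model, and there the theorem is false.
Consider one node with tangential stiffness $a_{11}$ and coupling entry
$a_{12}\ne0$, as in \cite{Kla90}. The values of $\Delta$ are $1$, $\det A$ and
$a_{11}\pm\F a_{12}$. Hence (A4) holds for all loads whenever
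$\F\ne a_{11}/|a_{12}|$, although uniqueness is lost for every
$\F>a_{11}/|a_{12}|$.
\end{example}

\section{On the behavior under mesh refinement}

Let $\Omega=(0,2)\times(0,1)^2$ be the reference body of \cite{GKO}, with the
clamped face $\Gamma_u$ at $\xi_1=0$ and the contact face $\Gamma_c$ at
$\xi_3=0$. Put $V=\{v\in H^1(\Omega;\R^3)\mid v=0\text{ on }\Gamma_u\}$. In this
section we work under the following assumptions.
\begin{itemize}
\item[(M1)] The body is the image of $\Omega$ under a $C^1$ diffeomorphism $\Xi$
defined on $\overline\Omega$. Its energy form, transported to $\Omega$, is
\[
a(u,v)=\int_\Omega\E(\nabla u\,P):(\nabla v\,P)\,d\xi,\qquad P=(\nabla\Xi)^{-1}.
\]
The elasticity tensor $\E$, which includes the factor $|\det\nabla\Xi|$, is
continuous on $\overline\Omega$, has the minor and major symmetries and is
positive definite on symmetric matrices.
\item[(M2)] The spaces $V_h\subset V$ consist of trilinear elements on bricks or
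of linear elements on tetrahedra. They belong to a shape-regular and
quasi-uniform sequence of conforming meshes of $\Omega$ with $h\to0$. The contact
nodes are the nodes in $\overline\Gamma_c\setminus\overline\Gamma_u$.
\item[(M3)] $A_h$ is the matrix, in the nodal basis, of a symmetric bilinear form
$a_h$ on $V_h$ satisfying
$|a_h(u,v)-a(u,v)|\le\varepsilon_h\norm u_V\norm v_V$ with $\varepsilon_h\to0$.
\end{itemize}
Here $\norm v_V=a(v,v)^{1/2}$, which is equivalent to the $H^1$ norm by Korn's
inequality. Assumption (M3) allows for an isoparametric approximation of the
shape.

\begin{theorem}\label{ThRate}
Under {\rm(M1)--(M3)},
\[
0<\liminf_{h\to0}\frac{\F^*(A_h)}{\sqrt h}\le
\limsup_{h\to0}\frac{\F^*(A_h)}{\sqrt h}<\infty .
\]
\end{theorem}

The new part is the upper bound, and the idea behind it is as follows. Take a
smooth tangential displacement of size one and let its direction oscillate by a
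small angle $\delta$ on the scale $h$. Per unit area, the work of the tractions
is then of order $1+\delta^2/h$, while the normal traction is of order
$\delta/h$. For $\delta=\sqrt h$, inequality \eqref{EqK1} thus holds on average
with $\F$ of order $\sqrt h$. We have to show that the normal traction is really
present for every material and mesh, and to pass from the average to every single
node.

\subsection{Discrete tractions and the lower bound}

We write $\norm\cdot_q$ for the norm of $L^q(\Gamma_c)$, and integrals without a
domain are taken over $\Gamma_c$. The nodal interpolation operator is $I_h$.

Partition $\Gamma_c$ into the barycentric dual cells of its nodes. The cell
$\omega_i$ of the $i$-th contact node has area of order $h^2$. By a \emph{step
function} we mean a function which is constant on each $\omega_i$ and zero on the
cells of the clamped nodes. For continuous $v$, let $\Pi v$ be the step function
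of its values at the contact nodes. For a vector-valued step function $g$, let
$L_hg\in V_h$ take the values of $g$ at the contact nodes and vanish at all other
nodes. Its support lies within distance $O(h)$ of $\Gamma_c$. Scaling and the
trace embedding $V\to L^4(\Gamma_c)$ give, for $v\in V_h$,
\begin{equation}\label{EqScal}
\norm{\Pi v}_4\le C\norm v_V,\qquad
\norm{\Pi v-v}_2\le C\sqrt h\,\norm v_V,\qquad
\sqrt h\,\norm{L_hg}_V\le C\norm g_2 .
\end{equation}

The \emph{scaled traction} $Tv=(T_1v,T_2v,T_3v)$ of $v\in V_h$ is the step
function with the values $\sqrt h\,(A_hv)^i/|\omega_i|$. For all step functions
$g$ we have
\begin{equation}\label{EqT}
\int\skalp{Tv,g}=a_h(v,\sqrt h\,L_hg),\qquad\text{and hence}\qquad
\norm{Tv}_2\le C\norm v_V .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{ThRate}]
This is the classical argument, cf.\ \cite{Has83}. If $w$ is an $\F$-critical
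mode of $A_h$, then \eqref{EqWork}, \eqref{EqScal} and \eqref{EqT} yield
\[
(1-\varepsilon_h)\norm w_V^2\le\sum_{i=1}^p\skalp{(A_hw)^i,w^i}
\le\frac\F{\sqrt h}\norm{T_3w}_2\norm{\Pi w}_2
\le\frac{C\F}{\sqrt h}\norm w_V^2 .\qedhere
\]
\end{proof}

The upper bound requires two consequences of compactness.

\begin{lemma}\label{LemComp}
The following limits hold uniformly for $v\in V_h$ with $\norm v_V\le1$.
\begin{enumerate}
\item[(i)] If $f_h\wto f$ in $L^2(\Gamma_c)$, then
$\int f_h\,\Pi v-\int fv\to0$.
\item[(ii)] If $z_h\in V_h$, $z_h\wto0$ in $V$ and
$b\in C^\infty(\overline\Omega)$, then
$a_h(I_h(bz_h),v)-a_h(z_h,I_h(bv))\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from \eqref{EqScal} and the compactness of the trace
$V\to L^2(\Gamma_c)$.

For (ii), apply the interpolation and inverse estimates on each element $K$ to
$(b-b_K)v$, where $b_K$ is a value of $b$ on $K$. This gives the familiar bound
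\begin{equation}\label{EqSuper}
\norm{I_h(bv)-bv}_V\le C_bh\norm v_V,\qquad v\in V_h.
\end{equation}
By (M3), it thus suffices to show that
\begin{equation}\label{EqComm}
\sup_{\norm v_{H^1}\le1}|a(bz_h,v)-a(z_h,bv)|\to0
\qquad\text{whenever $z_h\wto0$ in $H^1(\Omega;\R^3)$.}
\end{equation}
In this difference the terms containing both $\nabla z_h$ and $\nabla v$ cancel.
The remaining ones pair $z_h$ with $\nabla v$ and $\nabla z_h$ with $v$, and they
tend to zero uniformly by Rellich's theorem.
\end{proof}

\subsection{Coupling in an elastic half-space}

Fix an interior point $\xi^0$ of $\Gamma_c$, put $\E_0=\E(\xi^0)$ and
$P_0=P(\xi^0)$, and let $a_0$ be the form with these constant coefficients.
Choose a horizontal $k_0\ne0$ such that $P_0^{-T}e_3$ lies in the span of $k_0$
and $e_3$. Then $k=P_0^Tk_0$ and $\nu=P_0^Te_3$ span a plane which contains
$e_3$.

For complex matrices we write $[G,G']=\E_0G:\overline{G'}$ and $[G]^2=[G,G]$. For
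$U\in H^1(0,\infty;\C^3)$ we put $G_U=iU\otimes k+\dot U\otimes\nu$. The field
$e^{i\skalp{k_0,\xi}}U(\xi_3)$ solves the homogeneous equilibrium equations of
$a_0$ if and only if
\begin{equation}\label{EqODE}
i\sigma k+\dot\sigma\nu=0,\qquad\text{where }\sigma=\E_0G_U .
\end{equation}
This is the Euler equation of the Hermitian form $\int_0^\infty[G_U,G_{U'}]\,dt$.
The form is coercive on $H^1_0$, as one sees by the Fourier transform, because
$[c\otimes(k+\tau\nu)]^2$ is bounded below by a positive multiple of
$(1+\tau^2)\norm c^2$ for $c\in\C^3$ and $\tau\in\R$.

For every $c\in\C^3$ there is thus a unique solution $U_c\in H^1$ of
\eqref{EqODE} with $U_c(0)=c$. Since \eqref{EqODE} has constant coefficients and
a nonsingular leading matrix, $U_c$ decays exponentially together with its
derivatives. The \emph{surface impedance matrix} $M$ is defined by
$Mc=-\sigma(0)\nu$, where $\sigma$ belongs to $U_c$. Integration by parts gives
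\[
\overline{c'}^{\,T}Mc=\int_0^\infty[G_{U_c},G_{U_{c'}}]\,dt .
\]
Hence $M$ is Hermitian. It is positive definite, because a field of zero energy
is an infinitesimal rigid motion, and a decaying rigid motion vanishes.

The next lemma says that some tangential traction always produces a normal
reaction. The conservation law in its proof is a form of the Riccati identity for
$M$, cf.\ \cite{FM02}.

\begin{lemma}\label{LemCoupling}
After interchanging the labels of the first two displacement components if
necessary, there is some $c\in\C^3$ with
\[c_2=1,\qquad c_3=0,\qquad (Mc)_1=0,\qquad\gamma:=(Mc)_3\neq0 .\]
\end{lemma}

\begin{proof}
Multiplying \eqref{EqODE} by $\overline{\dot U}$ and taking real parts, we find
that $[\dot U\otimes\nu]^2-[U\otimes k]^2$ is constant. For a decaying solution
the constant is zero. Take $U=U_\nu$ and $G=G_U(0)$. At $t=0$ the identity reads
$[G-i\nu\otimes k]^2=[\nu\otimes k]^2$. Since $\sigma(0)=\E_0G$ is symmetric, it
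follows that
\[
[G]^2=2\re[G,i\nu\otimes k]=2\im\big(k^T\sigma(0)\nu\big)=-2\,k^T(\im M)\nu .
\]
The left-hand side is positive, because $\sigma(0)\nu=-M\nu\ne0$. Hence the
skew-symmetric form $\im M$ does not vanish on the plane spanned by $k$ and
$\nu$. This plane has a basis consisting of $e_3$ and a horizontal vector, and so
$(M_{31},M_{32})\ne0$.

The upper left $2\times2$ block of $M$ is nonsingular. The two vectors
$c\in\C^2\times\{0\}$ with $(Mc)_{12}=(0,1)$ and $(Mc)_{12}=(1,0)$ therefore span
$\C^2\times\{0\}$, and one of them satisfies $(Mc)_3\ne0$. After relabeling it is
the first one. Then $\overline{c_2}=\overline c^{\,T}Mc>0$, and we divide $c$ by
$c_2$.
\end{proof}

The relabeling does not affect $\K_\F$ and is kept from now on.

\subsection{An oscillating finite element field}

Put $X=\{v\in V\mid v_2=v_3=0\text{ on }\Gamma_c\}$ and $X_h=X\cap V_h$. Since
$\Gamma_u$ and $\Gamma_c$ are faces of a cuboid, the smooth elements of $X$ are
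dense in $X$.

\begin{lemma}\label{LemOsc}
There are $z_h\in V_h$ and step functions $s_h$ with $|s_h|\le1$ such that
\[
z_h\wto0\text{ in }V,\qquad\Pi z_{h,2}=\sqrt h\,s_h,\qquad\Pi z_{h,3}=0,\qquad
\liminf_{h\to0}\norm{T_3z_h}_1>0
\]
and
\begin{equation}\label{EqGreen}
a_h(z_h,v)=\frac1{\sqrt h}\int\big(T_2z_h\,\Pi v_2+T_3z_h\,\Pi v_3\big)
\qquad\text{for all }v\in V_h .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=\psi(\xi_1,\xi_2)$ be smooth, with values in $[0,1]$ and
$n_\psi:=\norm\psi_2>0$, and supported in the interior of $\Gamma_c$ within
distance $\delta$ of $\xi^0$. Let $\ell=Nh$. The numbers $\delta>0$ and $N\ge1$
will be fixed below. In this proof, $C$ is independent of $\delta$, $\psi$, $N$
and $h$, and $o(1)$ refers to $h\to0$ with the other quantities fixed. With $c$
and $\gamma$ from Lemma \ref{LemCoupling}, define
\[
\hat u=\sqrt\ell\,\re\big(e^{i\skalp{k_0,\xi}/\ell}\,U_c(\xi_3/\ell)\big),\qquad
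u=\psi\hat u,\qquad
u'=\sqrt\ell\,\psi\,e^{-\xi_3/\ell}
\re\Big(\frac\gamma{|\gamma|}e^{i\skalp{k_0,\xi}/\ell}\Big)e_3 .
\]
Direct differentiation shows that $\hat u\wto0$ in $H^1$ and
$\norm u_V+\ell\,|u|_{H^2}\le Cn_\psi+o(1)$. The same bound holds for $u'$. Hence
\begin{equation}\label{EqInterp}
\norm{u-I_hu}_V+\norm{u'-I_hu'}_V\le Cn_\psi/N+o(1).
\end{equation}

Let $\mu(\delta)$ be the oscillation of the coefficients of $a$ within distance
$2\delta$ of $\xi^0$. Outside this neighborhood, $\nabla u$ tends to zero in
$L^2$. We replace $a$ by $a_0$, move the factor $\psi$ to the test function by
\eqref{EqComm} for $a_0$, and integrate by parts using \eqref{EqODE}. The
boundary terms vanish on the lateral faces and are exponentially small on the top
face. This gives, for all $v\in V$,
\begin{equation}\label{EqAlmost}
\Big|a(u,v)-\frac1{\sqrt\ell}\int\psi\,
\big\langle\re\big(e^{i\skalp{k_0,\xi}/\ell}Mc\big),v\big\rangle\Big|
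\le\big(C\mu(\delta)n_\psi+o(1)\big)\norm v_V .
\end{equation}
For $v\in X$ the integral vanishes, since $(Mc)_1=0$. For $v=u'$ the subtracted
term tends to $|\gamma|n_\psi^2/2$.

Let $z_h$ be the element of $I_hu+X_h$ which is $a_h$-orthogonal to $X_h$. Since
$v-L_h(0,\Pi v_2,\Pi v_3)\in X_h$ for all $v\in V_h$, formula \eqref{EqGreen}
follows from \eqref{EqT}. Testing the orthogonality with $z_h-I_hu$ and using
(M3), \eqref{EqInterp} and \eqref{EqAlmost}, we obtain
$\norm{z_h-u}_V\le C(\mu(\delta)+1/N)n_\psi+o(1)$. Consequently,
\[
a_h(z_h,I_hu')\ge\Big(\frac{|\gamma|}2-C\mu(\delta)-\frac CN\Big)n_\psi^2-o(1).
\]
We fix $\delta$ and $N$ so that the bracket is positive. By \eqref{EqGreen}, the
left-hand side is at most $\sqrt N\norm{T_3z_h}_1$. This proves the lower bound
for $T_3z_h$.

The sequence $I_hu$ is bounded in $V$ and tends to zero uniformly, so
$I_hu\wto0$. Every weak cluster point $z$ of the bounded sequence $z_h$ thus
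belongs to $X$. For smooth $v\in X$ we pass to the limit in $a_h(z_h,I_hv)=0$ and
get $a(z,v)=0$. Hence $z=0$. Finally, $\Pi z_{h,3}=0$ and
$|\Pi z_{h,2}|\le\sqrt{Nh}$, and it remains to divide $z_h$ by $\sqrt N$.
\end{proof}

\subsection{Construction of critical modes}

We now modulate $z_h$ by a slowly varying amplitude, in the manner of the
oscillating test functions of homogenization theory \cite{CM}. This gives an
approximate critical mode, which a fixed-point argument turns into an exact one.

\begin{proof}[Proof of the upper bound in Theorem \ref{ThRate}]
It suffices to show that every subsequence has a further subsequence along which
$\F^*(A_h)/\sqrt h$ is bounded. Subsequences are not relabeled.

\medskip\noindent\emph{Step 1: Weak limits.}
The functions $Tz_h$ are bounded in $L^2(\Gamma_c)$ by \eqref{EqT}. For
$\Sigma_h=\{1/K\le|T_3z_h|\le K\}$ we have
\[
\norm{T_3z_h}_1\le\frac{|\Gamma_c|+\norm{T_3z_h}_2^2}K+K|\Sigma_h| .
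\]
By Lemma \ref{LemOsc} we can therefore fix $K$ with $\liminf|\Sigma_h|>0$. Along
a subsequence,
\[
\one_{\Sigma_h}\wto\varrho,\qquad s_hT_2z_h\wto\kappa
\qquad\text{in }L^2(\Gamma_c),
\]
where $\varrho\ge0$ and $\varrho\neq0$. Choose a set $D\subset\Gamma_c$ of
positive measure on which $\kappa$ is bounded and $\varrho$ is bounded away from
zero.

By compactness of the trace, $\int_Dv_1^2$ attains a positive maximum on the unit
ball of $X$. Let $W$ be a maximizer and put $\beta=\one_DW_1\in L^4(\Gamma_c)$.
Then $\norm W_V=1$ and, for some $\Lambda>0$,
\begin{equation}\label{EqSteklov}
a(W,v)=\Lambda\int\beta v_1\qquad\text{for all }v\in X .
\end{equation}
Define $g_h=\one_{\Sigma_h}(\Lambda+\kappa)\beta/\varrho$ on $D$ and $g_h=0$
elsewhere. With a constant $C_0>0$ we have
\begin{equation}\label{Eqgh}
|g_h|\le C_0\one_{\Sigma_h}|\beta|,\qquad
g_h\wto(\Lambda+\kappa)\beta\quad\text{in }L^2(\Gamma_c).
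\end{equation}

\medskip\noindent\emph{Step 2: An approximate mode.}
Let $\epsilon\in(0,1/4]$. Choose a smooth $\widetilde W\in X$ close to $W$ and a
smooth $\chi:\overline\Omega\to[0,1]$ whose trace is close to $\one_D$ in
measure, in such a way that $b=\chi\widetilde W_1$ satisfies
\begin{equation}\label{EqApprox}
\norm{\widetilde W-W}_V+\norm{b-\beta}_4+\norm{\chi b-\beta}_4\le\epsilon .
\end{equation}
In the rest of the proof, $C$ and the constants in $O(\cdot)$ are independent of
$\epsilon$, $\chi$, $\widetilde W$ and $h$. The symbol $o(1)$ refers to $h\to0$
with $\epsilon$, $\chi$ and $\widetilde W$ fixed.

We prescribe the direction of the displacement at each contact node by means of
the subspace
\[
Y_h=\{v\in V_h\mid\Pi v_2=\sqrt h\,s_h\Pi(\chi v_1),\ \Pi v_3=0\}.
\]
By Lemma \ref{LemOsc} and the definition of $b$, it contains
\[
w_h=I_h\widetilde W+I_h(bz_h)+\sqrt h\,L_h\big(0,\,s_h\Pi(\chi bz_{h,1}),\,0\big).
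\]
The last summand tends to zero in $V$, by \eqref{EqScal} and the compactness of
the trace. The second one tends weakly to zero by \eqref{EqSuper}. Hence
$w_h\wto\widetilde W$, and so $\norm{w_h}_V\ge1/2$ for small $h$. We claim that,
for small $h$,
\begin{align}
\Big|a_h(w_h,v)-\int g_h\Pi v_1\Big|&\le C\epsilon\norm v_V
\qquad\text{for all }v\in Y_h,\label{EqRes}\\
\norm{\one_{\Sigma_h}(T_3w_h-\beta\,T_3z_h)}_2&\le C\epsilon .\label{EqNormal}
\end{align}

To prove \eqref{EqRes}, let $v\in Y_h$ with $\norm v_V\le1$. By \eqref{EqScal},
the field $v'=L_h(0,\Pi v_2,0)$ satisfies $\norm{v'}_V\le C$. It is supported in
a layer of thickness $O(h)$, so $a(W,v')=o(1)$ uniformly in $v$. Since
$v-v'\in X$, relations \eqref{EqSteklov} and \eqref{EqApprox} give
\[
a_h(I_h\widetilde W,v)=\Lambda\int\beta v_1+O(\epsilon)+o(1).
\]
Further, Lemma \ref{LemComp}(ii), formula \eqref{EqGreen} and Lemma
\ref{LemComp}(i) yield
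\[
a_h(I_h(bz_h),v)=\int\Pi(\chi b)\,s_hT_2z_h\,\Pi v_1+o(1)
=\int\chi b\,\kappa\,v_1+o(1).
\]
Replacing $\chi b$ by $\beta$ causes an error of at most
$\norm{\chi b-\beta}_4\norm\kappa_2\norm{v_1}_4\le C\epsilon$. Thus
\[a_h(w_h,v)=\int(\Lambda+\kappa)\beta v_1+O(\epsilon)+o(1)\]
uniformly in $v$, and \eqref{EqRes} follows from \eqref{Eqgh} and Lemma
\ref{LemComp}(i).

To prove \eqref{EqNormal}, let $f$ be a step function with $\norm f_2\le1$ and
put $v=\sqrt h\,L_h(0,0,f)$. This field is again bounded in $V$ and supported in
the thin layer, so $a_h(I_h\widetilde W,v)=o(1)$. From \eqref{EqT}, Lemma
\ref{LemComp}(ii) and \eqref{EqGreen} we obtain
\[
\int f\,T_3w_h=a_h(w_h,v)=\int f\,\Pi b\;T_3z_h+o(1)
\]
uniformly in $f$. Hence $\norm{T_3w_h-\Pi b\;T_3z_h}_2\to0$. Since
$|T_3z_h|\le K$ on $\Sigma_h$ and $\norm{\Pi b-\beta}_2\le C\epsilon+o(1)$, we
arrive at \eqref{EqNormal}.

\medskip\noindent\emph{Step 3: A fixed point.}
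Put $R=2KC_0$. For $w\in Y_h$, let $g(w)$ be the pointwise projection of $g_h$
onto the interval $[-R|T_3w|,R|T_3w|]$. Define $\Phi(w)\in Y_h$ by
\[
a_h(\Phi(w),v)=\int g(w)\,\Pi v_1\qquad\text{for all }v\in Y_h .
\]
The mapping $\Phi$ is continuous. By \eqref{EqRes} and the first estimate in
\eqref{EqScal},
\begin{equation}\label{EqPhi1}
\norm{\Phi(w)-w_h}_V\le C\big(\epsilon+\norm{g(w)-g_h}_{4/3}\big).
\end{equation}

Let $E=\one_{\Sigma_h}|T_3w-\beta T_3z_h|$. By \eqref{EqT} and \eqref{EqNormal},
\[\norm E_2\le C(\norm{w-w_h}_V+\epsilon).\]
Consider a point where $g(w)\ne g_h$. By \eqref{Eqgh} it belongs to $\Sigma_h$
and satisfies $R|T_3w|<C_0|\beta|$, that is, $|T_3w|<|\beta|/(2K)$. Since
$|\beta T_3z_h|\ge|\beta|/K$ there, we conclude that $|\beta|<2KE$. Moreover,
$|g(w)-g_h|\le C_0|\beta|$ everywhere. For every $t>0$ we therefore have
\[
|g(w)-g_h|\le C_0\Big(|\beta|\one_{\{|\beta|\le t\}}+t^{-1/2}(2KE)^{3/2}\Big).
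\]
Put $\eta(t)=\norm{\beta\one_{\{|\beta|\le t\}}}_{4/3}$. Then
$\eta(t)/t\le|\{0<|\beta|\le t\}|^{3/4}$, which tends to zero as $t\downarrow0$.
Since $\norm{E^{3/2}}_{4/3}=\norm E_2^{3/2}$, estimate \eqref{EqPhi1} becomes
\begin{equation}\label{EqPhi2}
\norm{\Phi(w)-w_h}_V\le
C_1\Big(\epsilon+\eta(t)+t^{-1/2}\big(\norm{w-w_h}_V+\epsilon\big)^{3/2}\Big),
\end{equation}
where $C_1\ge1$ is independent of $t$, $\epsilon$ and $h$.

We choose the parameters in the following order. First take $\theta\in(0,1)$ with
$C_1(2\theta)^{3/2}\le\theta/3$. Next take $t\in(0,1/4]$ with
$C_1\eta(t)\le\theta t/3$. Finally put $\epsilon=\theta t/(3C_1)$. For all small
$h$, estimate \eqref{EqPhi2} shows that $\Phi$ maps the closed ball in $Y_h$ with
center $w_h$ and radius $\theta t$ into itself. By Brouwer's theorem it has a
fixed point $w$ in this ball, and $w\ne0$ because $\norm{w_h}_V\ge1/2$.

\medskip\noindent\emph{Step 4: The fixed point is a critical mode.}
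Let $r=A_hw$. The space $Y_h$ imposes no restriction away from the contact nodes,
so the equation $w=\Phi(w)$ gives $r^R=0$. At the $i$-th contact node we have
$w^i=w_1^id^i$, where $d^i$ is the value of $(1,\sqrt h\,s_h\Pi\chi,0)$ on
$\omega_i$. Testing with $d^i$ times the $i$-th basis function, we obtain
\[
|\skalp{r^i,d^i}|=\Big|\int_{\omega_i}g(w)\Big|
\le R\int_{\omega_i}|T_3w|=R\sqrt h\,|r^i_3| .
\]
Hence $w_3^i=0$ and
$\skalp{r_{12}^i,w_{12}^i}\le R\sqrt h\,|r_3^i|\,\norm{w_{12}^i}$ for every $i$.
This is \eqref{EqK1}, and so $\F^*(A_h)\le R\sqrt h$.
\end{proof}

\subsection{Consequences for shape optimization}

In \cite[Section 3.4]{GKO}, the bottom of the body is the graph of a bicubic
spline $\alpha(x;\cdot)$ which is linear in the design $x$. Let $\mathcal X$ be a
compact set of designs for which $\alpha(x;\cdot)<1$. We transport the uniform
brick meshes used there by
\[
\Xi_x(\xi)=\big(\xi_1,\ \xi_2,\ \xi_3+(1-\xi_3)\alpha(x;\xi_1,\xi_2)\big)
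\]
and denote by $A_h(x)$ the isoparametric trilinear stiffness matrix of a fixed
homogeneous material. The number $m$ of state variables is of order $h^{-3}$.

\begin{corollary}
There are constants $0<c<C$ such that, on all sufficiently fine meshes,
\begin{equation}\label{EqUniform}
c\,m^{-1/6}\le\F^*(A_h(x))\le C\,m^{-1/6}\qquad\text{for all }x\in\mathcal X .
\end{equation}
On these meshes the following statements hold.
\begin{enumerate}
\item[(i)] If $\F<c\,m^{-1/6}$, then {\rm(A1)}, {\rm(A1')} and {\rm(A4)} hold on
a neighborhood of $\mathcal X$ for every continuously differentiable load $l(x)$.
\item[(ii)] If $\F>C\,m^{-1/6}$, then for every design $x\in\mathcal X$ there is
a nonempty open set of loads with at least three equilibria. There is also a load
with an equilibrium at which the only subspace available to the oracle yields a
singular adjoint matrix.
\end{enumerate}
\end{corollary}

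\begin{proof}
If no constants satisfied \eqref{EqUniform}, there would be a sequence of meshes
with $h\to0$ and designs $x_h\to x\in\mathcal X$ along which
$\F^*(A_h(x_h))/\sqrt h$ tends to $0$ or to $\infty$. Since
$I_h\Xi_{x_h}\to\Xi_x$ in $W^{1,\infty}$, the matrices $A_h(x_h)$ satisfy
(M1)--(M3) with $\Xi=\Xi_x$. This contradicts Theorem \ref{ThRate}.

Statement (ii), and (A4) in (i), follow from Theorem \ref{ThGlobal}. In case (i),
the lower Lipschitz bound for $H$ from its proof persists, with half the
constant, under small changes of $A$. Since $A_h(x)$, $l(x)$ and the gaps $g(x)$
are locally Lipschitz in $x$, the solution is unique and locally Lipschitz
jointly in the design and in the perturbation of the load. This is (A1'), which
implies (A1).
\end{proof}

\section{Conclusion}

For discrete three-dimensional contact with Coulomb friction, we have obtained
the following picture.
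\begin{enumerate}
\item[(i)] Nonsingularity of the adjoint matrices for all loads is equivalent to
unique solvability with Lipschitz dependence on the load. At an individual
solution, the Aubin property, proposed in \cite{GKO} as a way to secure (A4),
already implies local uniqueness.
\item[(ii)] The admissible friction coefficients form an interval whose length is
of exact order $\sqrt h$, or $m^{-1/6}$ in terms of the state dimension. No fixed
positive coefficient justifies the ImP approach on all meshes independently of
the load.
\end{enumerate}
The loads which violate (A1) and (A4) are general nodal forces, and our constants
are not explicit. In particular, we do not claim that these assumptions fail for
the surface tractions used in the computations of \cite{GKO}. What follows is
that any justification of such computations on arbitrarily fine meshes has to use
properties of the given load. Theorem \ref{ThLocal} identifies the exact
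condition to be verified at the computed solution for local uniqueness and
Lipschitz stability.

\end{document}
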